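# The Asymptotic Performance of Deflationary FastICA with Many Sources: A Phase Transition Caused by Data Centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the asymptotic error of deflationary FastICA when the number of sources $d$ grows with the sample size $N$, up to $d=N^{1-\varepsilon}$. For skewed sources centered at their true mean, the known limit law holds only if $d=o(\sqrt N)$. We give the closed-form expansion that replaces it. The limit is not Gaussian when $d\asymp\sqrt N$. For $\sqrt N\ll d\le N^{2/3-\varepsilon}$, the interference among the last components has order $d/N$ instead of $N^{-1/2}$. Centering at the sample mean removes the transition.

**Keywords:** independent component analysis, deflationary FastICA, data centering, growing dimension, phase transition.

## 1 Introduction

Throughout, bold letters are vectors. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\widehat{\mathbb E}$ for the sample average. The symbols $\lesssim$ and $\asymp$ hide constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-\ell})$ for every $\ell$. As in [1], $X\prec Y$ or $X=O_\prec(Y)$ means that $|X|\le N^{\epsilon'}Y$ w.o.p. for every $\epsilon'>0$, uniformly in all indices.

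Wei [2, Theorem 1] gave the Gaussian limit law of deflationary FastICA for a fixed number of sources and four kinds of preprocessing. We let the number of sources grow and find that two of these four laws must be replaced.

### 1.1 ICA Data Model

We observe $\mathbf y(t)=H\mathbf s(t)$ for $t=1,\dots,N$, where

1. $H$ is an invertible $d\times d$ matrix;
2. the $\mathbf s(t)$ are independent copies of a vector $\mathbf s$ whose entries are independent and have variance one.

The dimension, the matrix $H$ and the source laws may depend on $N$. Put $\mathbf z=\mathbf s-\mathbb E\mathbf s$ and $B=(H^{-1})^{\mathsf T}=(\mathbf b_1,\dots,\mathbf b_d)$. A bar denotes a sample mean.

### 1.2 Data Preprocessing

The algorithm receives $\mathbf x(t)=C^{-1/2}(\mathbf y(t)-\mathbf y_0)$. We number the scenarios as in [2] and encode them by two flags, $\theta$ and $\chi$.

| Scenario | $\mathbf y_0$ | $C$ | $\theta$ | $\chi$ |
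|---|---|---|---|---|
| 1 | $\mathbb E\mathbf y$ | $\mathrm{Cov}(\mathbf y)$ | 1 | 0 |
| 2 | $\bar{\mathbf y}$ | $\mathrm{Cov}(\mathbf y)$ | 0 | 0 |
| 3 | $\mathbb E\mathbf y$ | $\widehat{\mathbb E}(\mathbf y-\mathbf y_0)(\mathbf y-\mathbf y_0)^{\mathsf T}$ | 1 | 1 |
| 4 | $\bar{\mathbf y}$ | $\widehat{\mathbb E}(\mathbf y-\mathbf y_0)(\mathbf y-\mathbf y_0)^{\mathsf T}$ | 0 | 1 |

The centering is *theoretical* if $\theta=1$ and *empirical* if $\theta=0$.

### 1.3 The Deflationary FastICA Algorithm

Fix a nonlinearity $g$ and a number $n\le d$ of sources to extract. At stage $i=1,\dots,n$, the algorithm of [3] repeats the following steps and stores the limit as $\mathbf w_i$.

1. $\mathbf w\leftarrow\widehat{\mathbb E}[g'(\mathbf w^{\mathsf T}\mathbf x)\mathbf w-g(\mathbf w^{\mathsf T}\mathbf x)\mathbf x]$.
2. $\mathbf w\leftarrow\mathbf w-\sum_{k<i}\mathbf w_k\mathbf w_k^{\mathsf T}\mathbf w$.
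3. $\mathbf w\leftarrow\pm\mathbf w/\|\mathbf w\|$, with the sign that gives a nonnegative inner product with the previous iterate.

## 2 Asymptotic Performance

The accuracy of the separation is described by the gain matrix $G=(\mathbf w_1,\dots,\mathbf w_n)^{\mathsf T}C^{-1/2}H$. It satisfies $C^{-1/2}\mathbf w_i=\sum_jG_{ij}\mathbf b_j$. For $i\le n$ let

$$\beta_i=\mathbb Eg(z_i)^2,\quad\gamma_i=\mathbb E[z_ig(z_i)],\quad\eta_i=\mathbb Eg(z_i),\quad\alpha_i=\mathbb Eg'(z_i)-\gamma_i,$$

$$c_i=\frac{\eta_i}{\alpha_i},\qquad\psi_i=\frac{g(z_i)-\eta_i-\chi\gamma_iz_i}{\alpha_i},\qquad\sigma_i^2=\mathbb E\psi_i^2=\frac{\beta_i-\eta_i^2-\chi\gamma_i^2}{\alpha_i^2}.$$

Put $\zeta_j=\sqrt N\bar z_j$. Define statistics $\xi_{ij}$, with variances $V_{ij}$, by

$$\xi_{ij}=\sqrt N\times\begin{cases}\widehat{\mathbb E}[(\psi_j-\chi z_j)z_i],&j<i,\\-\chi\widehat{\mathbb E}[z_i^2-1]/2,&j=i,\\-\widehat{\mathbb E}[\psi_iz_j],&j>i,\end{cases}\qquad V_{ij}=\begin{cases}\sigma_j^2+\chi,&j<i,\\\chi(\mathbb Ez_i^4-1)/4,&j=i,\\\sigma_i^2,&j>i.\end{cases}$$

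For the error terms, let $D=d$ if $\theta=0$ and $D=\max(d,\sqrt N)$ if $\theta=1$, and set

$$\delta=\frac DN,\quad\pi_i^+=\frac1{i+1/\delta},\quad\pi_i^-=\frac1{d-i+1/\delta},\quad\pi_i=\pi_i^++\pi_i^-,\quad\omega_i=\sqrt{D\delta\pi_i^-}.$$

We assume the following for some fixed $\varepsilon\in(0,1/2)$.

- **(A1)** $d\le N^{1-\varepsilon}$, and $\sup_{N,k}\mathbb E|z_k|^p<\infty$ for every $p$.
- **(A2)** The function $g$ is fixed and $C^\infty$. It and each of its derivatives grow at most polynomially. Moreover $|\alpha_i|\ge\varepsilon$ for $i\le n$.
- **(A3)** If $\theta=1$, then $\sum_{k<i}\eta_k^2+N/D\ge\varepsilon i$ for $i\le n$, and $\omega_n\le N^{-\varepsilon}$.

The kurtosis, skew, tanh and Gauss nonlinearities have the smoothness and growth required in (A2). Condition (A3) is automatic when $d=O(\sqrt N)$. For larger $d$, its first part holds if the $|\eta_k|$ are bounded below. Its second part allows $n=d$ when $d\le N^{2/3-\varepsilon}$, and it always allows $n\le d-N^{2\varepsilon}D^2/N$.

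We call $(\mathbf w_1,\dots,\mathbf w_n)$ a *separating solution* if each $\mathbf w_i$ is a fixed point of stage $i$ and $\max_t|\mathbf w_i^{\mathsf T}\mathbf x(t)-z_i(t)|\le\delta^{1/4}$. This fixes the order and the signs.

**Proposition 1.** *W.o.p. there is exactly one separating solution, and each $\mathbf w_i$ is an attracting fixed point of its stage. If $g',g'',g'''$ are bounded, there is a constant $r_0>0$ such that, with probability tending to one, every stage $i$ converges to $\mathbf w_i$ from every unit vector $\mathbf w$ with $\|H^{\mathsf T}C^{-1/2}\mathbf w-\mathbf e_i\|\le r_0$.*

From now on $G$ refers to this solution. All proofs are in the appendices.

### 2.1 The Asymptotic Error under Theoretical Centering

Define

$$\kappa_i=\frac1{\sqrt N}\sum_{k<i}c_k^2,\qquad\lambda_i=\frac{d-i}{\sqrt N},\qquad\rho_i=\frac1{1+\kappa_i\lambda_i}.$$

The block $G^{[i]}=(G_{kj})_{k\le i<j}$ measures how much the later sources leak into the first $i$ outputs. The following is our main result.

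**Theorem 2.** *Assume (A1)–(A3). In scenarios 1 and 3, uniformly in $i\le n$ and $j\le d$,*

$$\sqrt NG_{ij}=\xi_{ij}-\rho_i(c_i+\kappa_i\zeta_i)\zeta_j+O_\prec\big(\omega_i(1+\rho_i\kappa_i)\big),\qquad j>i,\tag{1}$$

$$\sqrt NG_{ij}=\xi_{ij}+\rho_ic_j(\zeta_i-\lambda_ic_i)+O_\prec\big(\omega_i(1+\sqrt{N\pi_i\pi_j})\big),\qquad j<i,\tag{2}$$

$$\sqrt N(G_{ii}-1)=\xi_{ii}+O_\prec(d/\sqrt N),\tag{3}$$

$$\|G^{[i]}\|^2=1-\rho_i+O_\prec(\omega_i),\qquad i<d.\tag{4}$$

**Corollary 3.** *In scenario 1 or 3, assume (A1) and (A2), and let all sources have one fixed law with $\eta\ne0$. Drop the source index from $c$ and $\sigma$. Let $Z_0,Z_1,Z_2$ be independent standard normal variables. The following limits hold in distribution.*

1. *Case $d/\sqrt N\to\lambda\in[0,\infty)$ and $i/d\to x$. With $\rho=1/(1+c^2\lambda^2x(1-x))$,*
$$\sqrt NG_{ij}\to\begin{cases}\sigma Z_0+\rho c(1+c\lambda xZ_1)Z_2,&j>i,\\\mathcal N\big(-\rho c^2\lambda(1-x),\ \sigma^2+\chi+\rho^2c^2\big),&j<i.\end{cases}$$
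*The first limit is not Gaussian if $\lambda x>0$.*
2. *Case $d/\sqrt N\to\infty$ and $i/d\to x\in(0,1)$. Then $\sqrt NG_{ij}$ tends to $\mathcal N(0,\sigma^2)$ for $j>i$ and to $\mathcal N(0,\sigma^2+\chi)$ for $j<i$. Nevertheless $\|G^{[i]}\|\to1$.*
3. *Case $d/\sqrt N\to\infty$, $d\le N^{2/3-\varepsilon}$ and $d-i=o(N/d)$. For $j>i$,*
$$(N/d)\,G_{ij}\to c^2Z_1Z_2.$$

The fixed-dimension law is the case $\lambda=0$. For these sources, it is therefore valid for all entries if and only if $d=o(\sqrt N)$.

### 2.2 The Asymptotic Error under Empirical Centering

The same proof supplies the benchmark for Theorem 2.

**Theorem 4.** *Assume (A1) and (A2). In scenarios 2 and 4, $\|G-(I_n,0)\|\prec\sqrt{d/N}$. There are deterministic $f_i\prec d/N$ such that, for every deterministic $\mathbf u$,*

$$\sqrt N\,\mathbf u^{\mathsf T}\big(C^{-1/2}\mathbf w_i-(1+f_i)\mathbf b_i\big)=\sum_j\xi_{ij}\mathbf u^{\mathsf T}\mathbf b_j+O_\prec\big(\sqrt{d/N}\,\|B^{\mathsf T}\mathbf u\|\big).$$

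*In particular, $\sqrt NG_{ij}=\xi_{ij}+O_\prec(\sqrt{d/N})$ for $j\ne i$.*

**Remark 5.** The fixed-dimension theory was developed in [4–7], and the effect of centering was studied in [2, 8]. For fixed $d$, our expansions give the entrywise variances of [2], with $\beta_j$ where $\beta_j^2$ is printed. For $j<i$, they give the limiting covariance of $\sqrt NG_{ij}$ and $\sqrt NG_{ii}$ as $-c_j\mathbb Ez_i^3/2$ in scenario 3 and $0$ in scenario 4. These two values correct those in [2], and the second agrees with [7].

In growing dimension, Auddy and Yuan [9] prove asymptotic normality of a modified kurtosis-based procedure for $N\gg d^2$. Ricci, Bardone and Goldt [10] study the recovery of one direction from a random start. To our knowledge, the expansions (1), (2), (4) and the transition in Corollary 3 are new.

**Example.** Take $g(x)=x^3$, standard exponential sources and $d=\lfloor N^{3/5}\rfloor$. Then $c=-1/3$, and $\sigma^2=5$ when $\chi=1$. In scenario 4, $\sqrt NG_{d-1,d}\to\mathcal N(0,5)$. In scenario 3, the fixed-dimension formula predicts the slightly larger variance $46/9$. In fact the rate changes, and $N^{2/5}G_{d-1,d}\to Z_1Z_2/9$.

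### 2.3 Discussion

Under theoretical centering, the update of the $i$th vector contains the error $-c_i\bar{\mathbf z}$. Each of these errors is small, but they are parallel. Together they form a rank-one matrix with norm of order $d/\sqrt N$. Deflation is a Gram–Schmidt process, and it cannot be linearized once this norm stops being small. Our proof treats the rank-one part exactly.

Wei [2] found that theoretical centering adds a constant to each off-diagonal variance. For $d\gg\sqrt N$, the loss is distributed differently. It disappears from the individual entries of the middle components, it is unbounded in Case 3, and it destroys consistency in spectral norm.

The results have the following limits.

- They are local, as is the theorem of [2]. Finding a starting point is a separate problem, and [9] gives evidence that it is computationally hard for $N\ll d^2$.
- They require all moments and a smooth nonlinearity.
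- For $d\ge N^{2/3}$, Theorem 2 omits a vanishing fraction of the components at the end.
- For $d\gg\sqrt N$, the error bound in (2) need not vanish when both indices are close to $1$ or $d$.

## 3 Conclusion

We obtained the error of deflationary FastICA in the four preprocessing scenarios when the dimension is almost as large as the sample size. With theoretical centering and skewed sources, the classical law ends at $d\asymp\sqrt N$ and is replaced by (1) and (2). Beyond that point, the choice of centering affects the rate of convergence as well as the variance.

## Appendix A. A Calculus for Graph Expansions

We expand random matrices in terms indexed by graphs, as is done for iterative algorithms in [11, 12]. The weighted classes below are designed to be stable under Gram–Schmidt orthogonalization as well. Every bound is proved for an arbitrary sequence of models and indices, and hence holds uniformly.

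The vertices are the $d$ sources, the $N$ times, and one isolated vertex $o$, which serves as the column index of vectors. The edge $\{k,t\}$ carries the variable $z_k(t)$. A *graph* is a set of edges. If $\mathbb E_e$ integrates out the edge $e$, the Hoeffding decomposition of a random variable is

$$F=\sum_\Gamma F^\Gamma,\qquad F^\Gamma=\prod_{e\in\Gamma}(1-\mathbb E_e)\prod_{e\notin\Gamma}\mathbb E_eF.$$

Clearly $\|F^\Gamma\|_p\le2^{|\Gamma|}\|F\|_p$, and

$$(F_1^{\Gamma_1}F_2^{\Gamma_2})^\Gamma=0\quad\text{unless}\quad\Gamma_1\triangle\Gamma_2\subset\Gamma\subset\Gamma_1\cup\Gamma_2.\tag{5}$$

Rio [13] proved that $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ if $p\ge2$ and $\mathbb E[Y\mid X]=0$. Applying this one edge at a time gives

$$\|F\|_p^2\le\sum_\Gamma(p-1)^{|\Gamma|}\|F^\Gamma\|_p^2.\tag{6}$$

Each vertex has two weights.

- A time $t$ has $\nu_t=\pi_t=1/N$.
- The vertex $o$ has $\nu_o=0$ and $\pi_o=1$.
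- A source $k$ has $\nu_k=1/D$. If $\theta=1$, then $\pi_k$ is as in Section 2 for $k\le n$, and $\pi_k=2\pi_n^-$ for $k>n$. If $\theta=0$, we reset $\pi_k=1/D$.

For large $N$ we have $\nu_u\le\pi_u\le1$, $\nu_u\le1/D$ and $\sum_u\pi_u\prec1$. Every source satisfies $\pi_k\le2\delta^\theta$. For a vertex set $\mathcal V$, put $\nu[\mathcal V]=\prod_{u\in\mathcal V}\nu_u^{1/2}$, and define $\pi[\mathcal V]$ likewise.

For $u\ne v$, a *$uv$-network* is a nonempty union of simple paths from $u$ to $v$. The only $uu$-network is the empty graph.

Consider random matrices whose rows are indexed by a set of sources, by all times, or by $o$, and likewise for the columns. Such a matrix $F$ is *basic of size $(a,b)$* if it satisfies three conditions.

1. Permuting the samples only permutes its time indices accordingly.
2. Its components vanish on graphs with more than a fixed number of edges.
3. For each fixed $p$, with $\mathcal V$ consisting of $u$, $v$ and the vertices of $\Gamma$,
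$$\|F_{uv}^\Gamma\|_p\prec a\sqrt D\,\nu[\mathcal V]\,\mathbf 1\{\Gamma\text{ is a }uv\text{-network}\}+b\,\pi[\mathcal V].\tag{7}$$

We write $F\in\mathcal P(a,b)$ if, for every $\ell$, the entries of $F$ are within $O_\prec(N^{-\ell})$ of those of a basic matrix of size $(a,b)$. The matrix $F$ need only be defined w.o.p. All nonzero sizes used below lie between two fixed powers of $N$.

These classes are stable under sums and transposition. They are also stable under multiplying the entries of a source-indexed matrix by bounded deterministic numbers. A source-indexed vector $\mathbf v$ lies in $\mathcal P(a,b)$ exactly when $\mathrm{diag}(\mathbf v)\in\mathcal P(0,b)$. Put

$$\mathcal B=\mathcal P(1,1),\qquad\mathcal C_r=\mathcal P(\delta^{r/2},\delta^{(r-\theta)/2}).$$

Then $\sqrt\delta\,\mathcal C_r=\mathcal C_{r+1}$ and $\mathcal C_2\subset\sqrt\delta\,\mathcal B\subset\mathcal C_1\subset\mathcal B\subset\mathcal C_0$. In a formula, the name of a class stands for a member of it.

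Let $X=(z_k(t))/\sqrt N$, of size $N\times d$, and let $\Sigma=X^{\mathsf T}X-I$. Let $X_f$ be the $N\times n$ matrix with entries $(f(z_i(t))-\mathbb Ef(z_i))/\sqrt N$. Here $f$ may depend on $i$, subject to a uniform polynomial bound. Put $\boldsymbol\iota=N^{-1/2}(1,\dots,1)^{\mathsf T}$ and $\Pi=\boldsymbol\iota\boldsymbol\iota^{\mathsf T}$. Inspecting graphs with at most two edges shows that

$$\begin{gathered}X,X_f\in\mathcal P(1,0),\qquad\boldsymbol\iota,\Pi\in\mathcal P(0,1),\qquad\bar{\mathbf z},\ X_f^{\mathsf T}\boldsymbol\iota\in\mathcal P(0,\sqrt\delta),\\\Sigma,\ \ X^{\mathsf T}X_f-\mathbb E[X^{\mathsf T}X_f]\in\sqrt\delta\,\mathcal B.\end{gathered}\tag{8}$$

Bounded deterministic diagonal source matrices, such as $\mathbb E[X^{\mathsf T}X_f]$, lie in $\mathcal P(1,0)$. For $N\times n$ matrices, define $F\odot F'=\sqrt N(I-\Pi)(F\circ F')$, where $\circ$ is the entrywise product.

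**Lemma 6.**

(a) *$\mathcal P(a,b)\,\mathcal P(a',b')\subset\mathcal P\big(aa',(a+b)(a'+b')\big)$. In particular, multiplication by $\mathcal B$ preserves $\mathcal C_r$.*

(b) *Let $F\in\mathcal C_r$ and $F'\in\mathcal C_{r'}$. If one of them is a diagonal source matrix, then $FF'\in\mathcal C_{r+r'}$. If both are $N\times n$, then $F\odot F'$ and the diagonal part of $F^{\mathsf T}F'$ lie in $\mathcal C_{r+r'}$.*

(c) *If $M\in\mathcal C_1$ is $d\times n$ and has zero diagonal, then $X^{\mathsf T}(X_f\odot XM)\in\mathcal C_2$.*

*Proof.* It suffices to treat basic matrices.

(a) The component $(FF')_{uv}^\Gamma$ is a sum of terms $(F_{uk}^{\Gamma_1}F_{kv}'^{\,\Gamma_2})^\Gamma$, which we bound by Hölder's inequality and (7). Let $\mathcal V,\mathcal V_1,\mathcal V_2$ be the three vertex sets, including the matrix indices. Call a vertex *private* if it lies in exactly one of $\mathcal V_1,\mathcal V_2$. The vertex $k$ is not private. By (5), all edges at a private vertex belong to $\Gamma$, so private vertices and their neighbours lie in $\mathcal V$.

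Split $\mathcal V_1\cap\mathcal V_2$ into the part $\mathcal S$ inside $\mathcal V$ and the part $\mathcal L$ outside it. We have shown:

$(*)$ In $\Gamma_1$ and $\Gamma_2$, every non-private neighbour of a private vertex lies in $\mathcal S$.

For given $\Gamma$ and $\mathcal L$ there are boundedly many terms. Each vertex of $\mathcal L$ occurs in both factors, and $\sum_{\mathcal L}\pi[\mathcal L]^2\prec1$ because $|\mathcal L|$ is bounded. After summing over $\mathcal L$, each of the boundedly many sets $\mathcal S$ contributes at most

$$aa'D\,\nu[\mathcal S]\nu[\mathcal V],\qquad(ab'+a'b)\sqrt D\,\nu[\mathcal S]\pi[\mathcal V],\qquad bb'\pi[\mathcal S]\pi[\mathcal V].\tag{9}$$

The first term requires both graphs to be networks, and the second requires one of them to be.

If $\Gamma_1$ is a network, take a path in it from $u$ to $k$. Its first non-private vertex lies in $\mathcal S$, by $(*)$ or because it is $u$. The same argument applies to $\Gamma_2$. Thus $\mathcal S\ne\emptyset$ and $\sqrt D\nu[\mathcal S]\le1$ in the first two terms. If $|\mathcal S|\ge2$, the first term is at most $aa'\pi[\mathcal V]$.

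It remains to show that $\Gamma$ is a $uv$-network when both graphs are networks and $\mathcal S=\{q\}$. By $(*)$, a simple path in $\Gamma_1$ from $u$ to $k$ is private until it reaches $q$, and it has no private vertex afterwards. The same holds for simple paths in $\Gamma_2$ from $v$ to $k$. These initial segments lie in $\Gamma$. They cover $\Gamma$, since every edge of $\Gamma$ has a private endpoint. A segment of the first kind and one of the second kind join to form a simple path from $u$ to $v$. If $u=v$, then $q=u$ and $\Gamma$ is empty. This proves (a).

(b) For a diagonal factor or a diagonal entry, $\mathcal S$ contains a source. The last term of (9) then gains a factor $O(\delta^{\theta/2})$, which gives the class $\mathcal C_{r+r'}$.

For $\sqrt NF_{ti}F'_{ti}$, the same count gives (9) multiplied by $\sqrt N$, with $\mathcal S\supset\{t,i\}$. The weight of $t$ cancels $\sqrt N$, and the source $i$ acts as before. Suppose that both graphs are networks and $\mathcal S=\{t,i\}$. By $(*)$, a simple path from $t$ to $i$ through a private vertex has only private interior vertices. Hence $\Gamma$ is a network or is empty. The empty component is the expectation. It does not depend on $t$, so $I-\Pi$ removes it.

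(c) In a product with a factor $X$ or $X^{\mathsf T}$, only the first two terms of (9) occur. They gain a factor $\sqrt\delta$ if $\mathcal S$ contains a time.

Write $XM=Y_1+Y_2$, where $(Y_1)_{ti}$ collects the terms $X_{tk}M_{ki}^{\Gamma_2}$ in which $t$ is a vertex of $\Gamma_2$. Then $t\in\mathcal S$, so $Y_1\in\mathcal C_2$. Its contribution lies in $\mathcal C_2$ by (a) and (b).

Every component of $(Y_2)_{ti}$ has exactly one edge at $t$, and this edge goes to some $k\ne i$. Thus $Y_3=\sqrt NX_f\circ Y_2$ has mean zero and lies in $\mathcal C_1$. Every component of $(Y_3)_{ti}$ has two edges at $t$. In $X^{\mathsf T}Y_3$ at least one of them survives, so the summation index $t$ lies in $\mathcal S$. Hence $X^{\mathsf T}Y_3\in\mathcal C_2$. Finally, $X^{\mathsf T}\Pi Y_3=\bar{\mathbf z}\boldsymbol\iota^{\mathsf T}Y_3\in\mathcal C_2$. ∎

**Lemma 7.** *Let $F\in\mathcal P(a,b)$ with $b>0$.*

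(a) *For $u\ne v$, $F_{uv}\prec a\sqrt{D\nu_u\nu_v}+b\sqrt{\pi_u\pi_v}$. For a source $i$, $F_{ii}\prec a+b\sqrt{\pi_i}$. If the columns are indexed by sources, then $\|F\|\prec a+b$.*

(b) *If $F$ is source-indexed and $f_i$ is a median of $F_{ii}$, then the vector $(F_{ii}-f_i)_i$ lies in $\mathcal P(0,b)$.*

(c) *If $\theta=0$, $F$ is $d\times n$ and $\mathbf v$ is a deterministic unit vector, then $\sum_{j\ne i}v_jF_{ji}\prec(a+b)/\sqrt d$.*

*Proof.* (a) The entry bounds follow from (6), (7), $\sum_u\pi_u\prec1$ and Markov's inequality. Applied to $(F^{\mathsf T}F)^m$, they give $\|F\|^{2m}\le\mathrm{tr}(F^{\mathsf T}F)^m\prec d(a+b)^{2m}$ for every fixed $m$.

(b) For a basic approximation $F'$, the vector $(F'_{ii}-\mathbb EF'_{ii})_i$ has size $(0,b)$, since only the empty graph is an $ii$-network. If $F'$ is accurate enough, (a) gives $f_i-\mathbb EF'_{ii}\prec b\sqrt{\pi_i}$. A deterministic vector with this bound also has size $(0,b)$.

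(c) Let $\mathcal V'$ consist of $i$ and the vertices of $\Gamma$. If $j\notin\mathcal V'$, then $\Gamma$ is not a $ji$-network. Since $\sum_j|v_j|\le\sqrt d$, the $\Gamma$-component of the sum is

$$\prec\nu[\mathcal V']\Big((a+b)\sqrt d\sum_{j\in\mathcal V'\setminus\{i\}}|v_j|+b\Big).$$

The sum of $\nu[\mathcal V']^2$ over graphs of bounded size is $O(1/d)$. It is $O(1/d^2)$ over those containing a given $j\ne i$. Now apply (6). ∎

## Appendix B. Orthogonalizing the Rank-One Term

Let $I_0$ consist of the first $n$ columns of $I_d$. Call a deterministic vector $\tilde{\mathbf c}\in\mathbb R^n$ *admissible* if $\tilde c_k-c_k\prec\sqrt\delta$.

**Lemma 8.** *Let $\theta=1$ and let $\tilde{\mathbf c}$ be admissible. W.o.p. the matrix $I_0-\bar{\mathbf z}\tilde{\mathbf c}^{\mathsf T}$ has a thin QR factorization $JR$ with $R_{ii}>0$, and*

$$J-I_0\in\mathcal P(0,1),\qquad R^{-1}-I\in\mathcal P(0,\omega_n/\sqrt\delta).$$

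*Moreover,*

$$\sqrt NJ_{ji}=\begin{cases}-\rho_i(c_i+\kappa_i\zeta_i)\zeta_j+O_\prec\big(\sqrt\delta(1+\sqrt N\pi_i^-)\big),&j>i,\\\rho_ic_j(\zeta_i-\lambda_ic_i)+O_\prec\big(\sqrt\delta(1+\sqrt N\pi_i^+)\big),&j<i.\end{cases}\tag{10}$$

*The last $d-n$ rows of $J$ form a matrix of squared norm $1-\rho_n+O_\prec(\sqrt\delta)$.*

*Proof.* **Exact formulas.** Put $\mathbf m=-\bar{\mathbf z}$ and

$$K_i=\sum_{k<i}\tilde c_k^2,\quad L_i=\sum_{k>i}m_k^2,\quad\phi_i=1+\sum_{k\le i}\tilde c_km_k,\quad\vartheta_i=\phi_i\phi_{i-1}+K_iL_i,$$

$$P_i=\frac{\phi_{i-1}\tilde c_i-K_im_i}{\vartheta_i},\qquad Q_i=\frac{\phi_im_i+L_i\tilde c_i}{\vartheta_i}.$$

W.o.p. all $\phi_i$ are close to $1$. Let $\mathbf h$ have entries $-\tilde c_kQ_i$ for $k<i$, $1$ for $k=i$, and $m_kP_i$ for $k>i$.

The identity $\phi_{i-1}Q_i=m_i+L_iP_i$ gives $\mathbf m^{\mathsf T}\mathbf h=Q_i$. Hence $\mathbf h$ is orthogonal to $\mathbf e_k+\tilde c_k\mathbf m$ for $k<i$. The vector $\mathbf v=I_0^{\mathsf T}(\mathbf h-P_i\mathbf m)$ is supported on $\{1,\dots,i\}$. The identity $\phi_iP_i=\tilde c_i-K_iQ_i$ gives $\tilde{\mathbf c}^{\mathsf T}\mathbf v=P_i$, so $(I_0+\mathbf m\tilde{\mathbf c}^{\mathsf T})\mathbf v=\mathbf h$. Also $v_i=(\phi_{i-1}^2+K_iL_{i-1})/\vartheta_i>0$. Therefore

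$$J\mathbf e_i=J_{ii}\mathbf h,\quad J_{ii}=(1+K_iQ_i^2+L_iP_i^2)^{-1/2},\quad R^{-1}\mathbf e_i=I_0^{\mathsf T}(J\mathbf e_i-J_{ii}P_i\mathbf m).\tag{11}$$

**Scalar estimates.** We have $(i+1/\delta)(d-i+1/\delta)\asymp i(d-i)+N$. By (A3) and $(d-i)/N\le\delta$, we also have $1+\kappa_i\lambda_i\asymp1+i(d-i)/N$. Thus

$$\rho_i\asymp N\pi_i^+\pi_i^-\le N\pi_i/D.\tag{12}$$

For deterministic $r_i>0$, write $F_i=O_*(r_i)$ if the vector $(\sqrt{\pi_i}F_i/r_i)_i$ lies in $\mathcal P(0,1)$. This implies $F_i\prec r_i$. The count (9), with $i\in\mathcal S$, shows that $O_*(r_i)O_*(r_i')=O_*(r_ir_i')$. By Taylor expansion, a fixed real power of $1+O_*(r_i)$ is again $1+O_*(r_i)$ if $r_i\lesssim\sqrt\delta$.

Since $\pi_k\ge\pi_i^-$ for $k>i$, direct inspection gives

$$\zeta_i=O_*(1),\qquad\phi_i,\phi_{i-1}=1+O_*(\sqrt\delta),\qquad L_i=\frac{d-i}N+O_*\Big(\frac1{N\sqrt{\pi_i^-}}\Big).$$

Also $K_i-\sqrt N\kappa_i\prec i\sqrt\delta$. With (12), these estimates yield $\rho_i\vartheta_i=1+O_*(\sqrt\delta)$. Put $p_i=\rho_i+\sqrt N\pi_i^-$ and $q_i=\rho_i+\sqrt N\pi_i^+$. Then

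$$P_i=\rho_i(c_i+\kappa_i\zeta_i)+O_*(\sqrt\delta\,p_i)=O_*(p_i),$$

$$\sqrt NQ_i=\rho_i(\lambda_ic_i-\zeta_i)+O_*(\sqrt\delta\,q_i)=O_*(q_i).$$

By (12) and $\rho_i\le1$, both $iq_i^2/N$ and $p_i^2/(N\pi_i^-)$ are $\lesssim\pi_i$. Hence $J_{ii}=1+O_*(\pi_i)$, and (10) follows.

**Matrix estimates.** Suppose $F_k,F_i'=O_*(1)$, and let $r_{ki}$ be deterministic with $|r_{ki}|\lesssim b\sqrt{\pi_k\pi_i}$. By Lemma 6(a), applied to an outer product, the matrix $(r_{ki}F_kF_i')$ lies in $\mathcal P(0,b)$.

By (12), $\rho_i\le\sqrt{\rho_i}\lesssim\sqrt{N\pi_i\pi_k}$ for every source $k$. Consequently,

- $p_i\lesssim\sqrt{N\pi_i\pi_k}$ for $k>i$;
- $q_i\lesssim\sqrt{N\pi_i\pi_k}$ for $k<i$;
- $p_i\lesssim\sqrt{D\pi_n^-}\sqrt{N\pi_i\pi_k}$ for all $k$.

Together with (11), these bounds prove the two class statements.

Finally, the range of $J$ is the graph of the map $\mathbf v\mapsto(m_k)_{k>n}\,\tilde{\mathbf c}^{\mathsf T}\mathbf v/\phi_n$. Its squared norm is $\varrho=\|\tilde{\mathbf c}\|^2L_n/\phi_n^2$. The lower block of $J$ therefore has squared norm $\varrho/(1+\varrho)$. The scalar estimates give $\rho_n(1+\varrho)=1+O_\prec(\sqrt\delta)$. ∎

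## Appendix C. The Fixed-Point Map

We describe $\mathbf w$ by its gain vector $\mathbf a=H^{\mathsf T}C^{-1/2}\mathbf w$. Put

$$\tilde{\mathbf z}=\mathbf z-(1-\theta)\bar{\mathbf z},\qquad\tilde X=X-(1-\theta)\Pi X,\qquad S=I+\chi(\tilde X^{\mathsf T}\tilde X-I).$$

Then $\mathbf w^{\mathsf T}\mathbf x=\mathbf a^{\mathsf T}\tilde{\mathbf z}$ and $\mathbf w^{\mathsf T}\mathbf w'=\mathbf a^{\mathsf T}S\mathbf a'$. Step 1 of the algorithm becomes $\mathbf a\mapsto S^{-1}U(\mathbf a)$, where

$$U(\mathbf a)=\widehat{\mathbb E}[g'(\mathbf a^{\mathsf T}\tilde{\mathbf z})]S\mathbf a-\widehat{\mathbb E}[g(\mathbf a^{\mathsf T}\tilde{\mathbf z})\tilde{\mathbf z}].$$

By (8) and the Neumann series, $S^{\pm1}=I\pm\chi\Sigma+\mathcal C_2$.

For a $d\times n$ matrix $A$, apply $U$ to each column, and let $\Lambda_0=\mathrm{diag}(\alpha_i)$. Define $\mathcal F(A)$ by applying Gram–Schmidt, in the inner product given by $S$, to $S^{-1}U(A)\Lambda_0^{-1}$. If $\mathcal F(A)=A$, then the $i$th column of $A$ is a fixed point of stage $i$.

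Let $\Xi_{ji}=\xi_{ij}/\sqrt N$, so that $\Xi\in\sqrt\delta\,\mathcal B$. If $\theta=1$, put $\omega=\omega_n$. If $\theta=0$, put $\omega=\sqrt\delta$, $J=I_0$ and $R=I$. In both cases $\sqrt\delta\lesssim\omega\le N^{-\varepsilon/2}$. The class $\mathcal R=\mathcal P(\delta,\omega\delta^{(1-\theta)/2})$ satisfies $\mathcal C_2\subset\mathcal R\subset\mathcal C_1$ and is stable under multiplication by $\mathcal B$.

**Lemma 9.** *If $A\in I_0+\mathcal C_1$, there are admissible vectors $\tilde{\mathbf c},\tilde{\mathbf c}'$ such that*

$$\mathcal F(A)=J+\Xi+\mathcal R,\tag{13}$$

$$\|U(A)\Lambda_0^{-1}-I_0+\theta\bar{\mathbf z}\tilde{\mathbf c}'^{\mathsf T}\|\prec\sqrt\delta.\tag{14}$$

*Here $J$ is built from $\tilde{\mathbf c}$ if $\theta=1$. In particular, $\mathcal F(A)\in I_0+\mathcal C_1$.*

*Proof.* **Step 1: Taylor expansion.** Put $M=A-I_0$, $Y=\sqrt N\tilde XA$ and

$$W=\tilde XA-XI_0=XM-(1-\theta)\boldsymbol\iota\bar{\mathbf z}^{\mathsf T}A\in\mathcal C_1.$$

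By Lemma 7(a),

$$Y_{ti}-z_i(t)=\sqrt NW_{ti}\prec\sqrt\delta.\tag{15}$$

For $f=g$ or $f=g'$, expand $f(Y_{ti})/\sqrt N$ around $z_i(t)$. By (15), a sufficiently high fixed order leaves a remainder $O_\prec(N^{-\ell})$.

The term of order $r$ has the form $\boldsymbol\iota\mathbf k^{\mathsf T}+F$ with $\mathrm{diag}(\mathbf k),F\in\mathcal C_r$. To see this, start from the matrix $(f^{(r)}(z_i(t)))/\sqrt N$, which has this form with the class $\mathcal C_0$. Then apply Lemma 6(b) $r$ times, using

$$(\boldsymbol\iota\mathbf k^{\mathsf T}+F)\circ\sqrt NW=W\mathrm{diag}(\mathbf k)+F\odot W+\boldsymbol\iota\mathbf k'^{\mathsf T},\qquad k_i'=(F^{\mathsf T}W)_{ii}.$$

Let $\hat\eta_i$ and $\hat\mu_i$ be the column means of $g(Y)$ and $g'(Y)$, and let $\mu_i=\mathbb Eg'(z_i)$. The expansion shows that $\mathrm{diag}(\hat\eta_i-\eta_i)$ and $\mathrm{diag}(\hat\mu_i-\mu_i)$ lie in $\mathcal C_1$, and that

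$$(I-\Pi)g(Y)/\sqrt N=(I-\Pi)X_g+(I-\Pi)W\mathrm{diag}(\mu_i)+X_{g'}\odot W+\mathcal C_2.\tag{16}$$

**Step 2: the update.** By definition,

$$U(A)=SA\,\mathrm{diag}(\hat\mu_i)-\theta\bar{\mathbf z}\hat{\boldsymbol\eta}^{\mathsf T}-X^{\mathsf T}(I-\Pi)g(Y)/\sqrt N.$$

The first term equals $I_0\mathrm{diag}(\hat\mu_i)+(M+\chi\Sigma I_0)\mathrm{diag}(\mu_i)+\mathcal C_2$. After multiplication by $X^{\mathsf T}$, the first two terms on the right of (16) give $X^{\mathsf T}X_g+M\mathrm{diag}(\mu_i)+\mathcal C_2$. The terms in $M$ cancel. This is the cancellation behind the fast local convergence found in [3].

In the third term of (16), split $W$ into three parts. The part coming from the off-diagonal entries of $M$ contributes $\mathcal C_2$, by Lemma 6(c). The diagonal of $M$ and the centering term each contribute a matrix $X^{\mathsf T}(I-\Pi)X_fF$ with $F\in\mathcal C_1$ diagonal. By (8), such a matrix equals $I_0F'+\mathcal C_2$ with $F'\in\mathcal C_1$ diagonal.

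Let $\Delta\in\sqrt\delta\,\mathcal B$ have zero diagonal and entries $\Delta_{ji}=-\widehat{\mathbb E}[\psi_iz_j]$ for $j\ne i$. Collecting terms and using $\alpha_i=\mu_i-\gamma_i$, we obtain

$$U(A)=I_0\Lambda-\theta\bar{\mathbf z}\hat{\boldsymbol\eta}^{\mathsf T}+(\Delta+\chi\Sigma I_0)\Lambda_0+\mathcal C_2,$$

where $\Lambda\in\Lambda_0+\mathcal C_1$ is diagonal. By Lemma 6(b) and the Neumann series, $\Lambda^{-1}\in\Lambda_0^{-1}+\mathcal C_1$.

If $\theta=1$, Lemma 7(b) writes each of $\Lambda^{-1}\hat{\boldsymbol\eta}$ and $\Lambda_0^{-1}\hat{\boldsymbol\eta}$ as an admissible vector plus a vector in $\mathcal P(0,1)$. The outer product of $\bar{\mathbf z}$ with the latter lies in $\mathcal C_2$. Since $\Lambda_{ii}-\alpha_i\prec\sqrt\delta$, this proves (14). It also gives

$$U(A)\Lambda^{-1}=JR+\Delta+\chi\Sigma I_0+\mathcal C_2.$$

For $\theta=0$, both conclusions are immediate.

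**Step 3: orthogonalization.** Right multiplication by an upper triangular matrix with positive diagonal does not change the result of Gram–Schmidt. We may therefore orthogonalize $T=S^{-1}U(A)\Lambda^{-1}R^{-1}$. Lemmas 6(a) and 8 give

$$T=J+\Delta+\mathcal R,\qquad T^{\mathsf T}ST=I+\Omega,\qquad\Omega=\Omega_1+\mathcal R,$$

where $\Omega_1=I_0^{\mathsf T}\Delta+\Delta^{\mathsf T}I_0+\chi I_0^{\mathsf T}\Sigma I_0$. In particular, $\Omega\in\mathcal P(\sqrt\delta,\omega)$ and $\|\Omega\|\prec\omega$.

Let $\mathrm{up}(\cdot)$ keep the strict upper triangle and half the diagonal. Splitting the triangle into dyadic blocks shows that $\|\mathrm{up}(F)\|\lesssim\log N\,\|F\|$. Thus the map $\Upsilon\mapsto\mathrm{up}(\Omega-\Upsilon^{\mathsf T}\Upsilon)$, iterated from $0$, is a contraction with factor $O_\prec(\omega)$. Each iterate lies in $\mathcal P(\sqrt\delta,\omega)$, and hence so does the limit $\Upsilon$.

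The matrix $I+\Upsilon$ is the Cholesky factor of $I+\Omega$, and $\Upsilon=\mathrm{up}(\Omega_1)+\mathcal R$. Therefore

$$\mathcal F(A)=T(I+\Upsilon)^{-1}=J+\Delta-I_0\,\mathrm{up}(\Omega_1)+\mathcal R.$$

Comparing entries shows that $\Delta-I_0\,\mathrm{up}(\Omega_1)=\Xi$. ∎

Let $\mathcal N_i(r)$ be the convex set of vectors $\mathbf a$ with $\max_t|\mathbf a^{\mathsf T}\tilde{\mathbf z}(t)-z_i(t)|\le r$. Call $\mathbf a$ *normalized* if $\mathbf a^{\mathsf T}S\mathbf a=1$.

**Lemma 10.** *Let $\sqrt\delta\le r\le\delta^{1/4}$. Uniformly on $\mathcal N_i(r)$, we have $\|\mathbf a-\mathbf e_i\|\prec r$ and $\|U(\mathbf a)-\alpha_i\mathbf e_i\|\prec r$. On the normalized vectors of $\mathcal N_i(r)$, the map $U$ has Lipschitz constant $O_\prec(r)$.*

*Proof.* The first bound follows from $\|\tilde X(\mathbf a-\mathbf e_i)\|\le r+|\bar z_i|$ and $\|\tilde X^{\mathsf T}\tilde X-I\|\prec\sqrt\delta$. With $y=\mathbf a^{\mathsf T}\tilde{\mathbf z}$, the Jacobian of $U$ is

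$$\widehat{\mathbb E}[g'(y)]S+S\mathbf a\,\widehat{\mathbb E}[g''(y)\tilde{\mathbf z}]^{\mathsf T}-\widehat{\mathbb E}[g'(y)\tilde{\mathbf z}\tilde{\mathbf z}^{\mathsf T}].\tag{17}$$

In $U$ and in (17), replacing $y,\tilde{\mathbf z},S,\mathbf a$ by $z_i,\mathbf z,I,\mathbf e_i$ costs $O_\prec(r)$, uniformly in $\mathbf a$. The resulting scalar and vector averages are within $O_\prec(\sqrt\delta)$ of their means, by (6).

For the matrix average we use the matrix Bernstein inequality [14]. If independent centered symmetric $d\times d$ matrices $F_t$ satisfy $\|F_t\|\le L$ and $\|\sum_t\mathbb EF_t^2\|\le v$, then

$$\mathbb P\Big(\Big\|\sum_tF_t\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big).$$

Truncating the sources at an arbitrarily small power of $N$ gives $L\prec d$ and $v\prec Nd$, with a negligible change of mean. The deviation is again $O_\prec(\sqrt\delta)$.

By independence, $U(\mathbf a)$ is thus within $O_\prec(r)$ of $\alpha_i\mathbf e_i$, and (17) is within $O_\prec(r)$ of a bounded multiple of $\mathbf e_i\mathbf e_i^{\mathsf T}$. For normalized vectors, $(\mathbf a+\mathbf a')^{\mathsf T}S(\mathbf a-\mathbf a')=0$. Hence $\mathbf e_i^{\mathsf T}(\mathbf a-\mathbf a')\prec r\|\mathbf a-\mathbf a'\|$. Integrating (17) along the segment from $\mathbf a'$ to $\mathbf a$ finishes the proof. ∎

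## Appendix D. Proofs of the Main Results

*Proof of Proposition 1.* **Uniqueness and attraction.** Suppose that the first $i-1$ vectors are given and that stage $i$ has a fixed point $\mathbf a_i\in\mathcal N_i(\delta^{1/4})$. On this set, $S^{-1}U(\mathbf a)/\alpha_i=\mathbf a_i+O_\prec(\delta^{1/4})$ by Lemma 10. The projection in step 2 fixes $\mathbf a_i$. So the normalization is Lipschitz, and step 3 selects the sign of $\alpha_i$.

The stage map therefore has Lipschitz constant $O_\prec(\delta^{1/4})$ on the normalized vectors of this set. Uniqueness follows by induction on $i$. Attraction follows once we construct a fixed point in the interior.

**Existence.** We use a standard bound for the thin QR factorization $F=QR$ (cf. [15]):

$$\|\mathrm dQ\|_F\le\sqrt2\,\|R^{-1}\|\,\|\mathrm dF\|_F.\tag{18}$$

Indeed, $\mathrm dQ$ and $\mathrm dF\,R^{-1}$ agree on projection onto the orthogonal complement of the range of $Q$. Also, $Q^{\mathsf T}\mathrm dQ$ is skew-symmetric and has the same strict lower triangle as $Q^{\mathsf T}\mathrm dF\,R^{-1}$.

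Let $A_0=I_0$ and $A_{m+1}=\mathcal F(A_m)$. By Lemma 9, $A_m\in I_0+\mathcal C_1$ for each fixed $m$. By (15), for every $\epsilon'>0$ its $i$th column lies in $\mathcal N_i(N^{\epsilon'}\sqrt\delta)$ w.o.p. The columns are normalized for $m\ge1$.

Consider the segment from $U(A_m)\Lambda_0^{-1}$ to $U(A_{m+1})\Lambda_0^{-1}$. By (14), each of its points is within $O_\prec(\sqrt\delta)$ of $I_0-\theta\bar{\mathbf z}\tilde{\mathbf c}^{\mathsf T}$, where $\tilde{\mathbf c}$ runs over a deterministic segment of admissible vectors. By Lemmas 7(a) and 8, the smallest singular value of this matrix has reciprocal $O_\prec(\omega/\sqrt\delta)$. A union bound over a grid of mesh $N^{-2}$ makes this uniform along the segment. The bound survives a perturbation of size $O_\prec(\sqrt\delta)$, because $\omega\le N^{-\varepsilon/2}$.

Now $S^{1/2}\mathcal F(A)$ is the $Q$ factor of $S^{-1/2}U(A)\Lambda_0^{-1}$. For $m\ge1$, inequality (18) and Lemma 10 give

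$$\|A_{m+2}-A_{m+1}\|_F\prec\omega\|A_{m+1}-A_m\|_F.$$

Hence $\|A_{m+1}-A_m\|_F\prec\sqrt d\,\omega^{m-1}$.

Fix a large $m$, and consider the matrices with normalized columns within Frobenius distance $1/N$ of $A_m$. Their columns still satisfy (15), since $\|\tilde{\mathbf z}(t)\|\prec\sqrt d$. The same estimates show that, w.o.p., $\mathcal F$ is a contraction with factor $1/2$ that maps this set into itself. Its fixed point $A$ is a separating solution, and

$$\|A-A_m\|_F\prec\sqrt d\,\omega^{m-1}.$$

By uniqueness, $A$ does not depend on $m$. Thus $A\in I_0+\mathcal C_1$, and Lemma 9 yields

$$G^{\mathsf T}=A=\mathcal F(A)=J+\Xi+\mathcal R.\tag{19}$$

**A basin of constant radius.** Let $g',g'',g'''$ be bounded and let $\|\mathbf a-\mathbf e_i\|\le r$, where $r<1$ is a constant. By the Cauchy–Schwarz inequality, the first two terms of (17) differ by $O(r)$ from their values at $\mathbf e_i$. For any fixed $L$, the third term differs from its value at $\mathbf e_i$ by at most a constant times

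$$Lr+\sup_{\|\mathbf v\|=1}\Big(\widehat{\mathbb E}(\mathbf v^{\mathsf T}\tilde{\mathbf z})^2-\widehat{\mathbb E}\min\{(\mathbf v^{\mathsf T}\tilde{\mathbf z})^2,L\}\Big).$$

The first average is $1+o_P(1)$, uniformly in $\mathbf v$. The function $\min(x^2,L)$ is $2\sqrt L$-Lipschitz, so we may replace $\tilde{\mathbf z}$ by $\mathbf z$ in the second average. Symmetrization and the contraction principle [16] bound its expected uniform deviation by $O(\sqrt{Ld/N})$. Its mean is at least $1-O(1/L)$, since $\mathbb E(\mathbf v^{\mathsf T}\mathbf z)^4\lesssim1$.

Take $L=r^{-1/2}$. The conclusions of Lemma 10 then hold on these balls, simultaneously for all $i$, with $O(\sqrt r)+o_P(1)$ in place of $O_\prec(r)$. For small $r$, each stage map has Lipschitz constant at most $1/2$ on the normalized vectors of its ball. Its fixed point is within $o_P(1)$ of the center, so $r_0=r/2$ works. ∎

*Proof of Theorem 2.* The first $i$ stages do not depend on $n$, and $\omega_i\le\omega_n$. We may therefore take $n=i$. By Lemma 7(a), for $j\ne i$ the remainder in (19) contributes

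$$O_\prec\big(\sqrt\delta+\omega_i\sqrt{N\pi_i\pi_j}\big)$$

to $\sqrt NG_{ij}$. For $j<i$ we have $\pi_i^+\le\sqrt{\pi_i\pi_j}$, so (10) gives (2).

For $j>i=n$ the weight is $\pi_j=2\pi_i^-$. By (12) and (A3),

$$\sqrt{N\pi_i\pi_j}\lesssim1+\sqrt N\pi_i^-,\qquad\sqrt N\pi_i^-\asymp\rho_i\frac{i+1/\delta}{\sqrt N}\lesssim1+\rho_i\kappa_i.$$

Now (10) gives (1). Statement (4) follows from $\|A-J\|\prec\omega_i$ and the last assertion of Lemma 8.

For (3), put $\mathbf h=\mathbf a_i-\mathbf e_i$. Normalization gives

$$2h_i+\chi\Sigma_{ii}=-2\chi\,\mathbf h^{\mathsf T}\Sigma\mathbf e_i-\mathbf h^{\mathsf T}S\mathbf h.$$

Since $\|\Sigma\mathbf e_i\|^2\prec d/N$, it suffices to show that $\|\mathbf h\|^2\prec d/N$. Lemma 7(a) gives $\|\mathbf h\|^2\prec\delta$, which settles the case $d\ge\sqrt N$. If $d<\sqrt N$, that lemma gives $h_j\prec N^{-1/2}$ for $j\ne i$, and the displayed identity gives $h_i\prec\delta=N^{-1/2}$. ∎

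*Proof of Corollary 3.* For $j\ne i$, the variables $\xi_{ij},\zeta_i,\zeta_j$ are uncorrelated. By the central limit theorem they converge jointly to independent normal variables. In all three cases, (A3) holds with $n=i$ after decreasing $\varepsilon$ if necessary.

In Case 1, $\kappa_i\to c^2\lambda x$ and $\lambda_i\to\lambda(1-x)$, and the errors in (1) and (2) are $O_\prec(N^{-1/4})$. If $\lambda x>0$, the first limit is a mixture of centered normal laws with nonconstant variance. It therefore has positive excess kurtosis.

In Case 2, $\rho_i(1+\kappa_i+\lambda_i)\to0$, $\omega_i\asymp\sqrt\delta$ and $N\pi_i\pi_j\lesssim1$. Apply (1), (2) and (4).

In Case 3, $\rho_i\to1$ and $\kappa_i\sim c^2d/\sqrt N\to\infty$. Divide (1) by $\kappa_i$ and use the symmetry of $Z_1Z_2$. ∎

*Proof of Theorem 4.* Here (19) reads $A=I_0+\Xi+F$ with $F\in\mathcal P(\delta,\delta)$ and $\delta=d/N$. Lemma 7(a) gives the norm bound. Let $f_i$ be a median of $F_{ii}$, so that $f_i\prec\delta$. With $\mathbf v=B^{\mathsf T}\mathbf u$, parts (b) and (c) of Lemma 7 give

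$$\mathbf v^{\mathsf T}F\mathbf e_i=v_if_i+O_\prec(\delta\|\mathbf v\|/\sqrt d).$$

The claim follows because $C^{-1/2}\mathbf w_i=BA\mathbf e_i$ and $\sqrt N\delta/\sqrt d=\sqrt{d/N}$. ∎
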